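# A SHORT PROOF OF THE DRWALEWSKA–GAJEK THEOREM ON LOCALIZING PARETO SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the Drwalewska–Gajek sufficient condition for a weak Pareto maximum to lie in a prescribed sequentially compact convex set. The proof consists in minimizing one coefficient of a convex combination. It uses neither countably orderable sets nor Minkowski functionals. The closedness and semicontinuity assumptions are those of the original theorem, while local convexity of the spaces is not needed.

*Mathematics Subject Classification*: 90C29, 49K27, 46A55.
*Key words and phrases*: weak Pareto maximum, dual cones, sequential compactness, drop property.

## 1. Introduction

The purpose of this note is to give a short proof of the main theorem of Drwalewska and Gajek [2, Theorem 3.1]. Pshenichnyĭ's criterion [5] for the maximum of a continuous concave function, and its vector version due to Swartz [8], test a single point for optimality. The theorem of [2] tests a whole convex set and requires no concavity.

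We use the notation of [2]. Throughout, $X$ and $Z$ are real topological vector spaces, $X'$ is the dual of $X$, and $K\subseteq Z$ is a closed convex cone with nonempty interior $K^0$. Let $V\subseteq\Omega\subseteq X$, with $V$ nonempty and convex, and let $f:\Omega\to\mathbb R$. For $y\in\Omega\setminus V$ put

$$G(V,y)=\{t(w-y): w\in V,\ t>0\},$$

$$G(V,y)^*=\{x'\in X':\langle x',u\rangle\ge 0\text{ for all }u\in G(V,y)\}.$$

A functional $x'\in X'$ belongs to $\partial f(V,y)$ if there are $w\in V$ and $t\in(0,1]$ such that the point $y_t=(1-t)y+tw$ lies in $\Omega$ and

$$f(y_t)-f(y)\ge\langle x',y_t-y\rangle. \tag{1}$$

A point $v_0\in\Omega$ is a *weak P-maximum* of $g:\Omega\to Z$ over $\Omega$ if $g(y)-g(v_0)\notin K^0$ for all $y\in\Omega$. A real function $\varphi$ on a subset of $Z$ is *strictly monotone with respect to* $K^0$ if $\varphi(z_2)>\varphi(z_1)$ for any two points of its domain with $z_2-z_1\in K^0$.

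Suppose that $V$ is sequentially compact, $\overline{\Omega\setminus V}\subseteq\Omega$, and $f=\varphi\circ g$ is upper semicontinuous on $\overline{\Omega\setminus V}$. The theorem says that if $\partial f(V,y)$ meets $G(V,y)^*$ for every $y\in\Omega\setminus V$, then $\sup_\Omega f=\sup_V f$. For strictly monotone $\varphi$, any maximizer of $f$ over $V$ is then a weak P-maximum of $g$ over $\Omega$.

The only earlier proof I know of is the one in [2]. It penalizes $f$ by means of one Minkowski functional and introduces two relations on $\Omega$. It then uses a second Minkowski functional to show that $\Omega\setminus V$ is countably orderable, and applies a maximality theorem of Gajek and Zagrodny [3]. We keep one idea from that proof, which is to measure progress towards $V$ by a number that drops along every segment leading to $V$. Our number is the coefficient $\lambda$ in $\lambda x+(1-\lambda)v$, where $x$ is fixed and $v\in V$. Its minimum over the relevant level set is attained, so neither a maximality principle nor a penalty term is needed.

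The geometry involved is that of the drops of Daneš [1] and Rolewicz [7], a connection already noted in [2, Remark 3.11]. The closest result is Qiu's theorem [6] that weakly sequentially compact convex sets in locally convex spaces have the weak drop property; see also Monterde and Montesinos [4]. I have not been able to compare the proofs in those two papers with the argument below, and I claim no priority for its geometric step (see Remark 3.2). No drop theorem, and no other cited result, is used in the proof.

## 2. Preliminary notions and results

We need two definitions and a restatement of the dual condition.

**Definition 2.1.** A set $V\subseteq X$ is *sequentially compact* if each sequence in $V$ has a subsequence converging to a point of $V$.

**Definition 2.2.** Let $C\subseteq\Omega$ be closed in $X$. A function $f:\Omega\to\mathbb R$ is *upper semicontinuous on* $C$ if $\{y\in C:f(y)\ge c\}$ is closed for every $c\in\mathbb R$.

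Thus only the restriction of $f$ to $C$ is required to be upper semicontinuous.

**Lemma 2.3.** *Let $y\in\Omega\setminus V$. Then $\partial f(V,y)\cap G(V,y)^*\ne\emptyset$ if and only if there are $w\in V$ and $t\in(0,1]$ such that $y_t=(1-t)y+tw\in\Omega$ and $f(y_t)\ge f(y)$.*

*Proof.* If $x'$ belongs to the intersection, take $w$ and $t$ as in (1). The right side of (1) is nonnegative because $y_t-y=t(w-y)\in G(V,y)$. Conversely, if such $w$ and $t$ exist, then $x'=0$ belongs to the intersection. ∎

## 3. The main results

The following statement contains [2, Theorem 3.1], where $X$ and $Z$ are assumed to be locally convex.

**Theorem 3.1.** *Let $X$ and $Z$ be real topological vector spaces, $\Omega\subseteq X$ and $g:\Omega\to Z$. Let $V$ be a nonempty, convex, sequentially compact subset of $\Omega$ with $\overline{\Omega\setminus V}\subseteq\Omega$. Suppose that $\varphi:g(\Omega)\to\mathbb R$ is such that $f=\varphi\circ g$ is upper semicontinuous on $\overline{\Omega\setminus V}$ and*

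$$\partial f(V,y)\cap G(V,y)^*\ne\emptyset\quad\text{for every }y\in\Omega\setminus V. \tag{2}$$

*Then*

$$\text{for every }x\in\Omega\text{ there is }v\in V\text{ with }f(v)\ge f(x), \tag{3}$$

*and in particular $\sup_\Omega f=\sup_V f$. If moreover $\varphi$ is strictly monotone with respect to $K^0$ and $v_0$ maximizes $f$ over $V$, then $v_0$ is a weak P-maximum of $g$ over $\Omega$.*

*Proof.* Fix $x\in\Omega$ and suppose that the set $S=\{y\in\Omega:f(y)\ge f(x)\}$ does not meet $V$. Then $S\subseteq\overline{\Omega\setminus V}\subseteq\Omega$, so $S=\{y\in\overline{\Omega\setminus V}:f(y)\ge f(x)\}$ is closed. Put

$$\Lambda=\{\alpha\in[0,1]:\ \alpha x+(1-\alpha)v\in S\text{ for some }v\in V\}.$$

Since $x\in S$, we have $1\in\Lambda$. Let $\lambda=\inf\Lambda$, and choose $\lambda_n\in\Lambda$ and $v_n\in V$ with $\lambda_n\to\lambda$ and $\lambda_nx+(1-\lambda_n)v_n\in S$. Passing to a subsequence, we may assume that $v_n\to v\in V$. As $S$ is closed,

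$$y:=\lambda x+(1-\lambda)v\in S.$$

Hence $y\in\Omega\setminus V$, and so $\lambda>0$.

By (2) and Lemma 2.3, there are $w\in V$ and $t\in(0,1]$ such that $y_t=(1-t)y+tw\in S$. Set $\mu=(1-t)\lambda$, so that $0\le\mu<\lambda\le1$. Then

$$y_t=\mu x+(1-\mu)\,\frac{(1-t)(1-\lambda)v+tw}{1-\mu}. \tag{4}$$

The fraction is a convex combination of $v$ and $w$, because $(1-t)(1-\lambda)+t=1-\mu$. It therefore lies in $V$, and $\mu\in\Lambda$. This contradicts $\mu<\lambda$ and proves (3). The equality of the suprema follows, since $V\subseteq\Omega$.

Finally, if $v_0$ maximizes $f$ over $V$, then by (3) it maximizes $f$ over $\Omega$. For strictly monotone $\varphi$, a point $y\in\Omega$ with $g(y)-g(v_0)\in K^0$ would satisfy $f(y)>f(v_0)$, so no such point exists. ∎

**Remark 3.2.** The construction of $y$ works for any nonempty sequentially closed set $S$ disjoint from $V$, starting from any $x\in S$. Formula (4) then shows that

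$$\operatorname{conv}(V\cup\{y\})\cap S=\{y\}.$$

The existence of such a point is the drop property of $V$. For the weak topology of a locally convex space, this is the result of Qiu [6] quoted in the Introduction.

Conclusion (3) is exactly what condition (2) characterizes. The next statement extends [2, Proposition 3.6] to functions that need not attain a maximum on $V$.

**Proposition 3.3.** *Let $X$, $\Omega$ and $V$ be as in Theorem 3.1, and let $f:\Omega\to\mathbb R$ be upper semicontinuous on $\overline{\Omega\setminus V}$. Then* (2) *and* (3) *are equivalent.*

*Proof.* Theorem 3.1, with $Z=\mathbb R$, $g=f$ and $\varphi$ the identity, shows that (2) implies (3). For the converse, apply Lemma 2.3 with $t=1$. ∎

The following example shows that (3) is strictly stronger than the equality of suprema stated in [2].

**Example 3.4.** Take $\Omega=[0,2]$, $V=[0,1]$ and

$$f(x)=\begin{cases}2x&\text{for }x\in[0,1/2),\\ 0&\text{for }x\in[1/2,2),\\ 1&\text{for }x=2.\end{cases}$$

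Then $f$ is upper semicontinuous on $\overline{\Omega\setminus V}=[1,2]$ and $\sup_\Omega f=\sup_V f=1$. However, $f(v)<f(2)$ for every $v\in V$, so (3) fails.

## References

[1] J. Daneš, *A geometric theorem useful in nonlinear functional analysis*, Boll. Un. Mat. Ital. (4) 6 (1972), 369–375.

[2] A. Drwalewska and L. Gajek, *On localizing global Pareto solutions in a given convex set*, Appl. Math. (Warsaw) 26 (1999), 383–394.

[3] L. Gajek and D. Zagrodny, *Countably orderable sets and their applications in optimization*, Optimization 26 (1992), 287–301.

[4] I. Monterde and V. Montesinos, *Drop property on locally convex spaces*, Studia Math. 185 (2008), 143–149.

[5] B. Pshenichnyĭ, *Necessary Conditions for an Extremum*, Nauka, Moscow, 1982 (in Russian).

[6] J. H. Qiu, *On weak drop property and quasi-weak drop property*, Studia Math. 156 (2003), 189–202.

[7] S. Rolewicz, *On drop property*, Studia Math. 85 (1987), 27–35.

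[8] C. Swartz, *Pshenichnyĭ's theorem for vector minimization*, J. Optim. Theory Appl. 53 (1987), 309–317.
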